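\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}

\title{Experience Replay with Markovian Data:\\ A Short Proof of the Square-Root Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit least squares regression with covariates drawn from a Gaussian autoregressive chain. Bresler, Jain, Nagaraj, Netrapalli and Wu showed that stochastic gradient descent (SGD) with experience replay pays only the square root of the mixing time on this chain. We give a short, self-contained proof of their theorem. The main observation is that the second moment matrix of a buffer dominates, on every sample path, that of a smaller Gaussian sample which is exactly independent of the past. This replaces both the spectral analysis and the coupling of buffers in the original argument.

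The proof covers every time horizon and needs much weaker assumptions on the buffer size and the dimension. It gives the bias exponent derived in the original proof. The original statement displays an exponent larger by a factor $\sqrt{\log d}$, and we show that this factor cannot hold. We also give a brief proof of the same authors' minimax lower bound for agnostic noise.
\end{abstract}

\section{Introduction}
When data arrive along a trajectory, consecutive samples carry nearly the same information, and SGD makes little progress on most of them. Experience replay \cite{lin,mnih} responds by storing a stretch of the trajectory and sampling from it at random. Bresler et al.\ \cite{source} gave one of the first theoretical explanations of its success. They showed that regression on a general Markov chain is harder than on independent data by a factor of the mixing time $\tmix$. For the Gaussian autoregressive (AR) chain, however, replay reduces this factor to $\sqrt{\tmix}$ \cite[Theorem 7]{source}. That theorem is the subject of this paper.

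Its proof is long. It couples the buffers to independent ones, approximates the Gram matrix of a buffer by a Toeplitz matrix, and approximates that by a circulant matrix. It then computes the circulant spectrum and carries it back through two perturbation bounds. These approximations lead to the hypotheses $B\ge\eps^{-7}$ and $d\gtrsim B^4$, where $B$ is the buffer size, $d$ the dimension and $\eps$ the size of one step of the chain. Later work treats other replay schemes, such as reverse replay \cite{rer,jiang} and multiscale replay \cite{nakul}. We know of no other proof of the theorem.

Two questions guide our treatment: 1) where does the square root come from, and 2) is it necessary to make the buffers independent?

For the first, take $2m$ consecutive samples and subtract a suitable multiple of the first half from the second half. The past cancels exactly. What remains, after normalization, is a Gaussian vector of length about $\eps m$. So a fresh direction of constant length appears every $1/\eps$ steps, although mixing takes more than $1/\eps^2$ steps. The same observation answers the second question in the negative. The fresh directions are independent of the past, so the error can be contracted one buffer at a time by conditioning. Table~\ref{tab} compares the two proofs.

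Several ingredients are borrowed. The Jensen step in Lemma~\ref{lem:contract} is from \cite[Appendix E.2]{source}. Using fresh innovations in place of mixing is the idea behind the covariance lower bounds of Simchowitz et al.\ \cite{simchowitz} and Ziemann \cite{ziemann}. Those results bound the smallest eigenvalue, which is zero here because $B<d$. The telescoping in Lemma~\ref{lem:noise} is the energy argument familiar from adaptive filtering \cite{hassibi}. Controlling matrix products by a Lyapunov function of an unbounded chain is also a known device \cite{durmus}. We prove each of these steps in the form we need.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Bresler et al.\ \cite{source} & This paper\\
\midrule
Progress in a buffer & Gram, Toeplitz and circulant spectra & differences of block sums\\
Dependence of buffers & coupling to independent buffers & conditioning on the past\\
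Reuse of noisy labels & induction on covariance matrices & Cauchy--Schwarz, telescoping\\
Large covariates & high-probability events & one exponential moment\\
\midrule
Buffer size & $B\ge\eps^{-7}$ & $B\ge 3/\eps$\\
Dimension & $d\gtrsim B^4\log(1/\beta)$ & $d\gtrsim B\log(1/\beta)$\\
\bottomrule
\end{tabular}
\caption{The two analyses of SGD with experience replay. Here $\beta$ is the failure probability.}\label{tab}
\end{table}

\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite (PSD) order, and $\|U\|_p=(\E|U|^p)^{1/p}$ for a scalar random variable $U$. The symbol $\Eb$ denotes expectation given all the covariates, so it averages over the noise and the random draws of the algorithm. The letters $c,C$ denote positive universal constants.

For $W\succeq0$ let $\phi(W)=I-(I+W)^{-1}$. Since inversion reverses the PSD order, $\phi$ preserves it. Checking eigenvalues gives
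\begin{equation}\label{eq:phi}
0\preceq\phi(W)\preceq I,\qquad W-W^2\preceq\phi(W)\preceq W .
\end{equation}

\section{Problem Formulation and Main Results}
We observe $(X_t,Y_t)$ for $1\le t\le T$, where $(X_t)$ is a stationary Markov chain in $\R^d$. Let $\loss(w)=\E(\langle X_1,w\rangle-Y_1)^2$, let $w^*$ be its minimizer, and let $\ex(w)=\loss(w)-\loss(w^*)$ be the excess loss.

\subsection{Problem Settings}
\begin{itemize}
\item \textbf{Gaussian AR setting.} Let $\rho=\sqrt{1-\eps^2}$ and $X_t=\rho X_{t-1}+\eps G_t$, where $X_0,G_1,G_2,\dots$ are independent $\N(0,I/d)$ vectors. For $t>s$,
\begin{equation}\label{eq:ar}
X_t-\rho^{t-s}X_s=\eps\sum_{l=0}^{t-s-1}\rho^lG_{t-l}\ \sim\ \N\Bigl(0,\frac{1-\rho^{2(t-s)}}{d}I\Bigr).
\end{equation}
The labels are $Y_t=\langle X_t,w^*\rangle+\xi_t$. The $\xi_t$ have mean $0$ and variance $\sigma^2$, and are independent of each other and of the chain. Thus $\ex(w)=\|w-w^*\|^2/d$. In the notation of \cite{source}, the condition number is $\kappa=d$ and $\tmix=\Theta(\eps^{-2}\log d)$. We use these two relations only to restate our bounds.
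\item \textbf{Agnostic setting.} The chain is ergodic on a finite subset of the unit ball, and $Y_t$ depends on the chain only through $X_t$. Here $\tmix$ is the first time at which the chain is within $1/4$ of stationarity in total variation from every start.
\end{itemize}

\subsection{Main Results}
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the error of SGD with experience replay. It yields the theorem of \cite{source} both in expectation and with high probability (Corollary~\ref{cor}). Appendix~\ref{app:main} contains the whole proof.
\item Proposition~\ref{prop:sharp} shows that the extra $\sqrt{\log d}$ displayed in \cite{source} cannot be attained.
\item Theorem~\ref{thm:minimax} recovers the agnostic lower bound of \cite{source}. Neither this result nor Proposition~\ref{prop:sharp} is used in the main proof.
\end{itemize}

\section{Experience Replay for the Gaussian AR Chain}
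\subsection{SGD with Experience Replay}
Algorithm~\ref{alg} is SGD-ER from \cite{source}, as it is analyzed there: the step size is $1/2$, each pool holds $B$ samples, and the update is a descent step. We fix the initial point $w_0$. An independent random start is covered by conditioning on it.

\begin{algorithm}[h]
\caption{SGD with Experience Replay}\label{alg}
\begin{algorithmic}
\REQUIRE pool size $B$, gap $u$, $S=B+u$, a stream of $T=NS$ samples, initial point $w=w_0$
\FOR{buffer $j=1,\dots,N$}
\FOR{$k=1,\dots,B$}
\STATE Draw $t$ independently and uniformly from pool $j$, the set $\{(j-1)S+u+1,\dots,jS\}$
\STATE $w\leftarrow w+\frac12(Y_t-\langle X_t,w\rangle)X_t$
\ENDFOR
\STATE $w_j\leftarrow w$
\ENDFOR
\RETURN $\hat w$, the average of $w_j$ over $j\in J=\{j: N/2<j\le N\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $p\ge1$ be an integer and suppose that
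\[
0<\eps\le 1/2,\qquad B\ge 3/\eps,\qquad u\ge 3/\eps^2,\qquad d\ge 400\,pB .
\]
Then for every $N\ge1$,
\[
\bigl\|\Eb\,\ex(\hat w)\bigr\|_p\le\frac2d\exp\Bigl(-\frac{\eps NB}{800\,d}\Bigr)\|w_0-w^*\|^2+\frac{C\sigma^2d}{\eps NB}.
\]
\end{theorem}

In \cite{source} the gap is at least $u_0=2\eps^{-2}\log(300000\pi dB/\eps)$, which exceeds $3/\eps^2$, and it is assumed to be much smaller than $B$. The theorem there also assumes $\eps\le0.21$, $B\ge\eps^{-7}$ and $d=\Omega(B^4\log(1/\beta))$. It is therefore a special case of the following.

\begin{corollary}[The experience replay theorem]\label{cor}
Let $\eps\le1/2$, $3/\eps^2\le u\le B$, $0<\beta<1$ and $d\ge400B\lceil\log(1/\beta)\rceil$. With probability at least $1-\beta$,
\begin{equation}\label{eq:cor}
\Eb\,\loss(\hat w)\le\loss(w^*)+\frac{C}{d}\,e^{-c\eps T/d}\|w_0-w^*\|^2+\frac{C\sigma^2d}{\eps T}.
\end{equation}
The same bound holds for the unconditional expectation $\E\,\loss(\hat w)$. In terms of the mixing time,
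\[
\frac{\eps T}{d}=\Theta\Bigl(\frac{T\sqrt{\log d}}{\kappa\sqrt{\tmix}}\Bigr),\qquad
\frac{\sigma^2d}{\eps T}=O\Bigl(\frac{\sigma^2d\sqrt{\tmix}}{T}\Bigr).
\]
\end{corollary}
\begin{proof}
We have $NB\ge T/2$. For the expectation take $p=1$. For \eqref{eq:cor} take $p=\lceil\log(1/\beta)\rceil$ and use Markov's inequality, $\mathbb P(U>e\|U\|_p)\le e^{-p}$.
\end{proof}

\paragraph{Proof sketch for bias decay (proof in Appendix~\ref{app:bias}).}
Let $W$ be the sum of $X_tX_t^\top$ over a pool, and let $D=\phi(W)$. Replaying the pool reduces the squared length of an error $v$ by at least $\frac12v^\top Dv$ on average. Differences of block sums show that $W$ dominates a sum of about $\eps B$ independent Gaussian outer products. Hence the mean of $D$ given the past is at least $c(\eps B/d)I$, and each buffer contracts the error by a factor $1-c\eps B/d$.

\paragraph{Proof sketch for variance decay (proof in Appendix~\ref{app:var}).}
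A buffer adds noise of mean square at most $6\sigma^2\tr D$. The pool lies close to the span of one sample in every $1/\eps$, so $\tr D\lesssim\eps B$. The noise vectors of different buffers are uncorrelated, and each is forgotten at the same rate as the initial error. Summing a geometric series finishes the proof.

\subsection{The Logarithm in the Exponent}
The proof in \cite[Appendix E.2]{source} arrives at the exponent $\eps NB/d$, up to a constant, as ours does. It then rewrites this as $T\log d/(\kappa\sqrt{\tmix})$, which is larger by a factor of order $\sqrt{\log d}$. The difference is invisible in the summary table of \cite{source}, which suppresses logarithms. Read literally, however, the larger exponent is false.

\begin{proposition}\label{prop:sharp}
Let $d$ be large, $B=\lceil d^{1/5}\rceil$, $\eps=B^{-1/7}$, $u=\lceil u_0\rceil$ and $N=\lfloor d\log d/(50\eps B)\rfloor$. Let $\sigma=0$ and $\|w_0-w^*\|=1$. Then $\E[\ex(\hat w)\mathbf 1_{\mathcal A}]\ge d^{-2}$ for every event $\mathcal A$ of probability at least $1-1/d$.
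\end{proposition}

These parameters meet all the hypotheses of \cite[Theorem 7]{source} with $\beta=1/d$, and the larger exponent would give the bound $\exp(-\Omega(\log^{3/2}d))$. See Appendix~\ref{app:sharp} for the proof.

\section{A Minimax Lower Bound for Agnostic Noise}
For general chains the full factor $\tmix$ is unavoidable. Let $\mathcal Q$ be the class of agnostic problems with $\tmix\le\tau_0$, $\E X_1X_1^\top\succeq I/\kappa_0$, $\|w^*\|\le1$ and $\loss(w^*)\le\sigma^2$. Here $\tau_0$ is a positive integer, and $\kappa_0\ge d$ since otherwise the class is empty. The following is the lower bound in \cite[Theorem 2]{source}.

\begin{theorem}\label{thm:minimax}
Let $T\ge d^2\tau_0\sigma^2$, and if $d=1$ let also $T\ge\tau_0$. Every estimator $\hat w$ satisfies
\[
\sup_{\mathcal Q}\E\,\ex(\hat w)\ge\frac{\tau_0\sigma^2d}{128\,T}.
\]
\end{theorem}

Some extra condition is needed when $d=1$: if $\kappa_0=1$, the estimator $X_1Y_1$ has risk at most $\sigma^2$ for every $\tau_0$. Our proof, in Appendix~\ref{app:minimax}, keeps the state space and the hypercube argument of \cite{source}. It changes the chain to one that either stays put or resamples, so that the likelihood becomes a product. Slowing a process by repeating samples appears earlier in the lower bound of Duchi et al.\ \cite{duchi}.

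\section{Conclusion}
A pool of $B$ samples from the Gaussian AR chain is worth about $\eps B$ independent samples to SGD. Differences of block sums show that it is worth at least this much, which controls the bias. Subsampling shows that it is worth at most this much, which controls the noise. Our proof uses the gap between pools only to handle unusually long covariates. We have not optimized the constants.

\appendix

\section{Experience Replay: Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Setting and Properties of a Pool}
Assume the hypotheses of Theorem~\ref{thm:main}. Put $\gamma=\eps B/(400d)$ and $\F_j=\sigma(X_0,\dots,X_{jS})$. With $t$ ranging over pool $j$, define
\[
W_j=\sum_tX_tX_t^\top,\qquad D_j=\phi(W_j),\qquad R_j=\max_t\|X_t\|^2,\qquad g_j=e^{d(R_j-2)/8}.
\]
Pool $0$ is $\{0\}$. We omit the index $j$ when only one pool is involved. The first lemma is the source of the square root.

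\begin{lemma}\label{lem:pool}
Let $j\ge1$, and let $\Sigma$ be an $\F_{j-1}$-measurable PSD matrix of trace $1$. Then
\[
\text{(a)}\quad \E\bigl[(1-\tfrac12\tr(\Sigma D_j))^p\bigm|\F_{j-1}\bigr]\le1-2p\gamma,
\qquad\qquad
\text{(b)}\quad \|\tr D_j\|_p\le4\eps B .
\]
\end{lemma}
\begin{proof}
Let $m=\lceil1/\eps\rceil$. Then $2m\le3/\eps\le B$ and $\rho^{2(m-1)}\ge1-(m-1)\eps^2\ge1-\eps$.

(a) The pool contains $n=\lfloor B/(2m)\rfloor\ge\eps B/6$ disjoint blocks of the form $\{s+1,\dots,s+2m\}$. For each block let
\[
Z=\frac1{\sqrt{2m}}\sum_{i=1}^m\bigl(X_{s+m+i}-\rho^mX_{s+i}\bigr).
\]
The squares of the coefficients of the $X_t$ sum to at most $1$. By Cauchy--Schwarz, $ZZ^\top\preceq\sum_{t\in\text{block}}X_tX_t^\top$. By \eqref{eq:ar}, $Z$ is also a linear combination of $G_{s+1},\dots,G_{s+2m}$ alone. These $2m$ coefficients sum to at least $\eps m^2\rho^{m-1}/\sqrt{2m}$, so their squares sum to at least $\eps^2m^2\rho^{2(m-1)}/4\ge1/8$. After shrinking the vectors $Z$ by a deterministic factor, we obtain
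\begin{equation}\label{eq:dom}
W\succeq V:=\sum_{l=1}^nZ_lZ_l^\top,\qquad Z_1,\dots,Z_n\ \text{i.i.d. }\N\bigl(0,\tfrac1{8d}I\bigr)\text{ and independent of }\F_{j-1}.
\end{equation}

Condition on $\F_{j-1}$, and let $\mu=n/(8d)\ge8\gamma$. Gaussian moments give
\[
\E V=\mu I,\qquad \E V^2=\frac{n(d+n+1)}{64d^2}I\preceq\frac\mu4I,\qquad \E(\tr\Sigma V)^2\le3\mu^2 .
\]
The last bound holds because $\tr\Sigma V$ has mean $\mu$ and is a sum of squares of centered Gaussians. By \eqref{eq:phi}, the variable $x=\frac12\tr(\Sigma\phi(V))$ has $\E x\ge3\mu/8$ and $\E x^2\le3\mu^2/4$. By \eqref{eq:dom}, $0\le x\le\frac12\tr(\Sigma D)\le\frac12$. Since $p\mu\le1/3$, the left side of (a) is at most
\[
\E(1-x)^p\le1-p\,\E x+\tfrac12p^2\,\E x^2\le1-p\mu/4\le1-2p\gamma .
\]

(b) Cut the pool into $\lceil B/m\rceil\le2\eps B$ intervals of length at most $m$, and let $s(t)$ be the first index of the interval containing $t$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $X_{s(t)}$. Using $D\preceq I$ and $D\preceq W$,
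\[
\tr D\le\tr\Pi+\tr((I-\Pi)W)\le2\eps B+\sum_t\|X_t-\rho^{t-s(t)}X_{s(t)}\|^2 .
\]
By \eqref{eq:ar}, each of the $B$ summands is distributed as $\chi^2_d/d$ times a factor of at most $\eps$. Its $L^p$ norm is at most $2\eps$, because $\E(\chi_d^2)^p=d(d+2)\cdots(d+2p-2)\le(2d)^p$.
\end{proof}

A long enough run contains pools with $R_j>2$. The weight $g_j$ will pay for them.

\begin{lemma}\label{lem:tail}
Let $\delta=Be^{-d/80}$ and $q\in\{1,2\}$. Then $\E g_j^q\le\delta$ for $j\ge0$, and $\E[g_j^q\mid\F_{j-1}]\le\delta(1+g_{j-1})$ for $j\ge1$. Moreover $\delta\le\min(\gamma/3,\eps^p)$.
\end{lemma}
\begin{proof}
Put $\theta=q/8$. For $X\sim\N(x,sI/d)$ with $s\le1$,
\[
\E e^{\theta d(\|X\|^2-2)}=(1-2\theta s)^{-d/2}\exp\Bigl(\frac{\theta d\|x\|^2}{1-2\theta s}-2\theta d\Bigr)\le e^{\theta d(2\|x\|^2-0.6)} .
\]
Bound the maximum over the pool by a sum. Taking $x=0$ gives the first claim. Given $\F_{j-1}$, each vector in pool $j$ has a law of this form with $\|x\|^2\le\rho^{2u}R_{j-1}\le R_{j-1}/8$, by \eqref{eq:ar}. Hence
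\[
\E[g_j^q\mid\F_{j-1}]\le Be^{\theta d(R_{j-1}/4-0.6)}=Be^{-qd/80}g_{j-1}^{q/4}\le\delta(1+g_{j-1}).
\]
Finally, $d\ge1200/\eps\ge2400$ gives $\delta\le B/d^2\le\gamma/3$. Also $\delta\le Be^{-5pB}\le B^{-p}\le\eps^p$.
\end{proof}

\subsection{Bias Decay}\label{app:bias}
Let $t_1,\dots,t_B$ be the indices drawn from pool $j$, and put $A_k=I-\frac12X_{t_k}X_{t_k}^\top$ and $Q_k=A_B\cdots A_{k+1}$. Empty products equal $I$. Unrolling the updates gives
\[
w_j-w^*=P_j(w_{j-1}-w^*)+z_j,\qquad P_j=A_B\cdots A_1,\qquad z_j=\frac12\sum_{k=1}^B\xi_{t_k}Q_kX_{t_k}.
\]
With $z_0=w_0-w^*$ and $\Gamma_{j,i}=P_j\cdots P_{i+1}$, we get $w_j-w^*=\sum_{i=0}^j\Gamma_{j,i}z_i$.

There are two cases for a pool. If $R>2$, we use only the crude bounds
\begin{equation}\label{eq:bad}
\|A_k\|\le R/2,\qquad \|P\|^2\le(R/2)^{2B}\le e^{B(R-2)}\le g^{1/p}.
\end{equation}
If $R\le2$, then $0\preceq A_k\preceq I$, so $A_k^2\preceq A_k$. In this case the matrix $M=\Eb A_k=I-W/(2B)$ satisfies $0\preceq M\preceq I$ and
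\begin{equation}\label{eq:good}
D\preceq I-M^{2B}\preceq2D,
\end{equation}
because $\frac\lambda{1+\lambda}\le1-e^{-\lambda}\le1-(1-\frac\lambda{2B})^{2B}\le\min(1,\lambda)\le\frac{2\lambda}{1+\lambda}$ for $0\le\lambda\le2B$.

\begin{lemma}\label{lem:contract}
If $R\le2$, then $\Eb P^\top P\preceq I-\frac12D$.
\end{lemma}
\begin{proof}
Fix $v$ and let $v_k=A_k\cdots A_1v$, so that $\Eb v_k=M^kv$. Use in turn $\Eb A_{k+1}^2\preceq M$, Jensen's inequality, and $I-M\succeq\frac12(I-M^2)$:
\[
\Eb\|v_k\|^2-\Eb\|v_{k+1}\|^2\ge\Eb\,v_k^\top(I-M)v_k\ge v^\top M^{2k}(I-M)v\ge\tfrac12v^\top(M^{2k}-M^{2k+2})v .
\]
Sum over $0\le k<B$ and apply \eqref{eq:good}.
\end{proof}

The next lemma shows that the initial error $z_0$ and each noise vector $z_i$ are forgotten at rate $\gamma$.

\begin{lemma}\label{lem:decay}
Let $b_i=\bigl(\E[(1+g_i)(\Eb\|z_i\|^2)^p]\bigr)^{1/p}$. For $0\le i\le j$, we have $\bigl\|\Eb\|\Gamma_{j,i}z_i\|^2\bigr\|_p\le e^{-\gamma(j-i)}b_i$.
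\end{lemma}
\begin{proof}
Fix $i$ and let $a_j=\Eb\|\Gamma_{j,i}z_i\|^2$, which is $\F_j$-measurable. For $j>i$ put $v=\Gamma_{j-1,i}z_i$, and write $\Eb vv^\top=a_{j-1}\Sigma$ with $\Sigma$ as in Lemma~\ref{lem:pool}. Given the covariates, $P_j$ and $v$ are independent, so $a_j=a_{j-1}\tr(\Sigma\,\Eb P_j^\top P_j)$. Apply Lemma~\ref{lem:contract} if $R_j\le2$, and apply \eqref{eq:bad} and $g_j>1$ otherwise. In both cases
\[
(1+g_j)a_j^p\le\bigl[(1-\tfrac12\tr(\Sigma D_j))^p+g_j+2g_j^2\bigr]a_{j-1}^p .
\]
By Lemmas~\ref{lem:pool}(a) and~\ref{lem:tail},
\[
\E[(1+g_j)a_j^p\mid\F_{j-1}]\le\bigl[1-2p\gamma+\gamma(1+g_{j-1})\bigr]a_{j-1}^p\le(1-p\gamma)(1+g_{j-1})a_{j-1}^p .
\]
Take expectations and iterate down to $i$.
\end{proof}

\subsection{Variance Decay}\label{app:var}
\begin{lemma}\label{lem:noise}
For $j\ge1$, we have $b_j\le54\sigma^2\eps B$.
\end{lemma}
\begin{proof}
Let $y_k=Q_kX_{t_k}$, and let $r_k=|\{l\le k:t_l=t_k\}|$ count the uses of sample $t_k$ up to step $k$. The steps that use a given sample have $r_k=1,2,\dots$, so their weights $2^{-r_k}$ sum to at most $1$. Averaging over the noise and applying Cauchy--Schwarz with these weights,
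\[
\Eb\|z\|^2=\frac{\sigma^2}4\,\Eb\sum_t\Bigl\|\sum_{k:\,t_k=t}y_k\Bigr\|^2
\le\frac{\sigma^2}4\sum_k\Eb\bigl[2^{r_k}\|y_k\|^2\bigr]
\le\frac{3\sigma^2}2\sum_k\Eb\|y_k\|^2 .
\]
For the last step, note that $y_k$ depends only on the draws $t_k,\dots,t_B$. Given these draws, $2^{r_k}$ has mean $2(1+1/B)^{k-1}\le6$.

If $R\le2$, then $\frac12X_{t_k}X_{t_k}^\top=I-A_k\preceq I-A_k^2$, so $\frac12y_ky_k^\top\preceq Q_kQ_k^\top-Q_{k-1}Q_{k-1}^\top$. Sum over $k$ and take traces. By Jensen's inequality, $\Eb P=M^B$ and \eqref{eq:good},
\[
\tfrac12\sum_k\Eb\|y_k\|^2\le d-\Eb\tr(PP^\top)\le\tr(I-M^{2B})\le2\tr D .
\]
If $R>2$, then \eqref{eq:bad} gives $\|y_k\|^2\le R(R/2)^{2B-2}\le2g^{1/p}$. Also $1+g\le2$ in the first case and $1+g\le2g$ in the second. Lemmas~\ref{lem:pool}(b) and~\ref{lem:tail} now give
\[
b_j^p\le2\,\E(6\sigma^2\tr D)^p+2(3\sigma^2B)^p\,\E g^2\le2(24\sigma^2\eps B)^p+2(3\sigma^2\eps B)^p\le(54\sigma^2\eps B)^p.\qedhere
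\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\[
\hat w-w^*=\sum_{i=0}^NU_i,\qquad U_i=\frac1{|J|}\sum_{j\in J,\ j\ge i}\Gamma_{j,i}z_i .
\]
Given the covariates and the draws, $U_0$ is constant, and $U_1,\dots,U_N$ are linear in disjoint sets of independent centered noise variables. Hence $\Eb\|\hat w-w^*\|^2=\sum_i\Eb\|U_i\|^2$.

By Minkowski's inequality, $v\mapsto\|(\Eb\|v\|^2)^{1/2}\|_{2p}$ is a norm on random vectors. Apply its triangle inequality and Lemma~\ref{lem:decay}, recalling that $|J|\ge N/2$ and that $j>N/2$ on $J$:
\[
\bigl\|\Eb\|U_0\|^2\bigr\|_p\le e^{-\gamma N/2}b_0,\qquad
\bigl\|\Eb\|U_i\|^2\bigr\|_p\le\Bigl(\frac2N\sum_{l\ge0}e^{-\gamma l/2}\Bigr)^2b_i\le\frac{36\,b_i}{N^2\gamma^2}.
\]
Lemma~\ref{lem:tail} gives $b_0\le2\|w_0-w^*\|^2$, and Lemma~\ref{lem:noise} bounds the other $b_i$. Therefore
\[
\bigl\|\Eb\|\hat w-w^*\|^2\bigr\|_p\le2e^{-\gamma N/2}\|w_0-w^*\|^2+\frac{1944\,\sigma^2\eps B}{N\gamma^2}.
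\]
Divide by $d$ and substitute $\gamma=\eps B/(400d)$.
\end{proof}

\section{Lower Bounds: Proofs}

\subsection{The Logarithm in the Exponent}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use the notation and lemmas of Appendix~\ref{app:main} with $p=1$. Let $\tilde P_j=P_j\mathbf 1\{R_j\le2\}$ and
\[
F=\frac1{|J|}\sum_{j\in J}z_0^\top\tilde P_j\cdots\tilde P_1z_0\in[-1,1].
\]
By rotation invariance, $\E\tilde P_j=aI$ for a scalar $a\le1$. From $M^B\succeq M^{2B}\succeq I-2D$ and $\mathbb P(R>2)\le\delta$ we get
\[
a=\tfrac1d\,\E[\mathbf 1\{R\le2\}\tr M^B]\ge1-\delta-8\eps B/d\ge e^{-10\eps B/d}.
\]
If the pools were independent, $F$ would therefore have mean at least $a^N\ge d^{-1/5}$.

By the chain rule and the Markov property, the KL divergence of the joint law of the pools from the product of their laws is $N-1$ times the mutual information of $X_0$ and $X_{u+1}$. Since $\rho^u\le\eps/(dB)$, it equals
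\[
-(N-1)\tfrac d2\log(1-\rho^{2u+2})\le Nd\rho^{2u}\le B^{-3}\log d .
\]
By Pinsker's inequality the total variation distance is $o(d^{-1/5})$. So $\E F\ge(1-o(1))d^{-1/5}$ for the actual chain.

Except with probability $1/d+N\delta=o(d^{-1/5})$, the event $\mathcal A$ holds and all $R_j\le2$, in which case $F=\langle z_0,\hat w-w^*\rangle$. Thus $\E[\|\hat w-w^*\|\mathbf 1_{\mathcal A}]\ge(1-o(1))d^{-1/5}$. Jensen's inequality gives $\E[\ex(\hat w)\mathbf 1_{\mathcal A}]\ge(1-o(1))d^{-7/5}\ge d^{-2}$.
\end{proof}

\subsection{The Agnostic Setting}\label{app:minimax}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put
\[
q=\min(1,2/\tau_0),\qquad \theta^2=\min\Bigl(1,\frac{\tau_0d}{8T}\Bigr),\qquad \alpha^2=\frac{\sigma^2\tau_0d}{8T}.
\]
For $s\in\{\pm1\}^d$, let $\pi_s(\pm e_i)=(1\pm\theta s_i)/(2d)$, where $e_1,\dots,e_d$ is the standard basis. Draw $X_1\sim\pi_s$. At each later step, resample from $\pi_s$ with probability $q$ and otherwise stay put. Let $Y_t=\alpha/\theta$ always.

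This problem lies in $\mathcal Q$. Indeed, $(1-q)^{\tau_0}<1/4$ gives $\tmix\le\tau_0$. The second moment matrix is $I/d$, the minimizer $w^*=\alpha s$ has norm at most $1$, and $\loss(w^*)=\alpha^2(\theta^{-2}-1)\le\sigma^2$. The excess loss is $\ex(w)=\frac1d\sum_i(w_i-\alpha s_i)^2$.

Reveal the resampling times to the estimator. The data then consist of $T$ independent symbols, each a draw from $\pi_s$ or the symbol ``stay''. Let $f,f'$ be the mass functions of the data under two sign vectors that differ only in coordinate $i$. One draw has Hellinger affinity $1-(1-\sqrt{1-\theta^2})/d\ge1-\theta^2/d$. Affinities multiply over independent symbols, so
\[
\sum\sqrt{ff'}\ge(1-\theta^2/d)(1-q\theta^2/d)^{T-1}\ge1-\tfrac12-\tfrac14=\tfrac14 .
\]
Minimizing pointwise over $\hat w_i$ and then applying Cauchy--Schwarz,
\[
\frac12\sum\bigl[(\hat w_i-\alpha)^2f+(\hat w_i+\alpha)^2f'\bigr]\ge2\alpha^2\sum\frac{ff'}{f+f'}\ge\alpha^2\Bigl(\sum\sqrt{ff'}\Bigr)^2\ge\frac{\alpha^2}{16},
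\]
where the sums run over outcomes with $f+f'>0$. Average over all such pairs and over $i$. For uniform $s$, the mean excess loss is at least $\alpha^2/16=\tau_0\sigma^2d/(128T)$.
\end{proof}

\end{document}
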